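\documentclass[11pt]{report}
\usepackage{amsmath,amssymb,amsthm,upgreek}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal{A}}

\title{Global Optimality in Safe Policy Search:\\ Exact Criteria for Finite Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinforcement learning agent can be kept safe by confining its policy to a prescribed set, as the projected natural actor-critic does. If the constraints couple different states, the search may stop short of the best safe policy. For finite Markov decision processes (MDPs) and exact gradients, this paper answers three questions: (i) which safe sets have no suboptimal critical point in any discounted MDP with a full-support start distribution, (ii) how far such a set can be from constraining each state separately, and (iii) how strong a Kullback--Leibler penalty around a trusted policy must be to make policy search tractable.

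For (i), a compact set has this property exactly when it is closed under an explicit operation, \emph{linked mixing}, which refers to no dynamics, rewards or discount. For smooth convex sets of tabular softmax parameters, this becomes an exact curvature inequality. With $n$ states and two actions, a Euclidean ball of log-odds qualifies precisely up to a radius $(1+o(1))\,\uppi/(2\sqrt n)$. For (ii), every policy spliced state by state from members of a qualifying set is at most twice some member, and the factor two is optimal. For (iii), we consider tabular policies in acyclic episodic MDPs with returns in $[0,1]$, horizon $H$, and at most $k$ random transitions per episode. The penalty is $\lambda$ times the trust-region divergence $\KL(\text{trusted}\,\|\,\text{learned})$. If $\lambda\ge k+1$, every critical point is optimal, and accuracy $\varepsilon$ is attainable in time polynomial in the size and $1/\varepsilon$. For every fixed rational $\lambda\in(0,k+1)$, inverse-polynomial accuracy is NP-hard. For all $k$ and $\lambda$, critical points are within $300H2^{-\lambda}$ of optimal.
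\end{abstract}

\chapter{Introduction}

The proximal framework of Mahadevan et al.\ \cite{prl} treats safety as a convex constraint on the policy parameters. Its projected natural actor-critic (PNAC) \cite{pnac} follows the natural gradient and projects in the Fisher metric, so that every iterate is safe. In one case study the authors suspect that the method also ends close to the best policy of the safe region. Their case study concerns continuous control, and we do not decide it. We settle a general form of the question for finite MDPs: which safe regions guarantee that this happens?

\section{Elements of the Framework}

\subsection{Benign Safe Sets}

A safe set is often chosen before the dynamics are known. We therefore call it \emph{benign} if, in every MDP, each of its critical points is a best policy in the set. For a regularly parameterized convex region, the critical points are the fixed points of PNAC. A \emph{rectangular} set, that is, a product of compact convex constraints with one factor per state, is benign by the usual policy improvement argument. Budgets and norm bounds are not rectangular, and that argument does not apply to them.

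\subsection{Linked Mixtures}

Averaging the occupancy measures of two policies mixes the policies with a different weight at each state. The weights depend on the unknown dynamics, but they cannot be arbitrary. Each state carries an interval of likelihood ratios, and conservation of probability forbids a gap between these intervals. We show that, up to scaling and limits, this is the only restriction. A condition on all MDPs thus becomes a condition on the safe set alone.

\subsection{Accumulated Advantages}

A second kind of safe set is a divergence ball around a trusted policy, weighted by that policy's own state distribution. Here an exact identity compares a critical point with any competitor. The sign of the comparison is controlled by the sum of the advantages along a trajectory, and no distribution mismatch coefficient enters.

\section{Illustrating the Results}

Theorem~\ref{thm:main} characterizes the benign compact sets, and Theorem~\ref{thm:rate} shows that exact PNAC converges to the optimal safe return on them. The criterion separates sets that look alike. Suppose each of two states has one risky and one harmless action. A bound of $\frac12$ on the sum of the two risky \emph{probabilities} is not benign, whereas every bound on the sum of the two risky \emph{odds} is benign. Theorem~\ref{thm:structure} shows that the second example is extremal. Theorem~\ref{thm:curv} gives the exact curvature that a smooth boundary needs.

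For the divergence penalty with returns in $[0,1]$, Theorem~\ref{thm:kl} locates the boundary between tractability and NP-hardness. Under deterministic dynamics it lies at penalty weight exactly one, however long the horizon.

\chapter{Background}

This chapter fixes the notation for discounted problems and recalls the projected update.

\section{Markov Decision Processes}

Fix a finite set $S$ of $n\ge2$ states and a finite set $\cA$ of at least two actions. A policy $\pi=(\pi_s)_{s\in S}$ assigns a distribution on $\cA$ to each state. An MDP consists of a kernel $P$, real rewards $r(s,a)$, a discount $\gamma\in[0,1)$, and a start distribution $\mu$ with full support. Put
\[
d^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(s_t=s),\qquad
q^\pi(s,a)=d^\pi(s)\pi_s(a),\qquad J(\pi)=\langle q^\pi,r\rangle .
\]
The map $\pi\mapsto q^\pi$ is a smooth bijection onto a polytope \cite{puterman}. Its inverse normalizes $q(s,\cdot)$ and is also smooth. With $A^\pi=Q^\pi-V^\pi$ the advantage function, the performance difference identity \cite{kl02} reads
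\begin{equation}\label{eq:pd}
J(\pi')-J(\pi)=\langle q^{\pi'},A^\pi\rangle .
\end{equation}
The distribution $d^\pi$ is invariant when $\pi$ is run with the strictly positive kernel $\tilde P=\gamma P+(1-\gamma)\mu$. Hence, for every $B\subset S$,
\begin{equation}\label{eq:cut}
\sum_{s\in B,\,a}q^\pi(s,a)\tilde P(B^c|s,a)=\sum_{s\notin B,\,a}q^\pi(s,a)\tilde P(B|s,a).
\end{equation}

\section{Projected Natural Gradients}\label{sec:png}

\begin{definition}
Let $\Pi$ be a nonempty compact set of policies. A policy $\pi\in\Pi$ is \emph{critical} if $J(\pi')\le J(\pi)+o(\|\pi'-\pi\|)$ as $\pi'\to\pi$ within $\Pi$. The set $\Pi$ is \emph{benign} if, in every MDP on $(S,\cA)$, every critical policy maximizes $J$ over $\Pi$.
\end{definition}

Suppose $\Pi=\{\pi_\theta:\theta\in\Theta\}$, where $\Theta$ is compact and convex and $\theta\mapsto\pi_\theta$ smoothly embeds a neighborhood of $\Theta$ into the strictly positive policies. The Fisher matrix
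\[
G(\theta)=\sum_{s,a}q^{\pi_\theta}(s,a)\,\nabla\log\pi_{\theta,s}(a)\,\nabla\log\pi_{\theta,s}(a)^\top
\]
is then positive definite. With an exact critic, PNAC is the iteration
\begin{equation}\label{eq:pnac}
\theta_{j+1}=\arg\min_{\theta\in\Theta}\big\|\theta-\theta_j-\alpha G(\theta_j)^{-1}\nabla J(\theta_j)\big\|_{G(\theta_j)} .
\end{equation}
Its fixed points are those at which $\nabla J(\theta)$ lies in the normal cone $N_\Theta(\theta)$ \cite{prl}, so they correspond to the critical policies. A \emph{PNAC flow} is an absolutely continuous curve in $\Theta$ with $\nabla J(\theta)-G(\theta)\dot\theta\in N_\Theta(\theta)$ almost everywhere.

\chapter{Safe Sets That Work in Every MDP}

In this chapter we characterize the benign sets, compare them with rectangular sets, and compute the curvature they require.

\section{Related Work}

Scherrer and Geist \cite{sg} bound the loss of local search in a convex policy class by how well the class approximates greedy policies. Bhandari and Russo \cite{br} exclude suboptimal critical points under closure with respect to policy improvement. Sherman, Koren and Mansour \cite{skm} work from an assumed gradient dominance condition, and Zhang et al.\ \cite{zhang} from assumed convexity in occupancy coordinates. These conditions are sufficient. DeWeese and Qu \cite{dq} instead modify the algorithm, using multi-step gradients for restricted classes.

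Coupled constraints are NP-hard in general \cite{vlb,wkr}. For robust MDPs, where the constraint is on the kernel, Li, Kuhn and Sutter \cite{lks} bound the error of local search by a measure of non-rectangularity. Grand-Cl\'ement, Si and Wang \cite{gsw} show that rectangularity is needed for dynamic programming to apply in general. We will see that it is not needed for local search.

That small round sets can have convex nonlinear images is Polyak's principle \cite{polyak}. Relative perturbation bounds for invariant distributions that do not depend on mixing go back to O'Cinneide \cite{oc}. Mei et al.\ \cite{mei} bound the softmax Hessian by the gradient, with a factor involving the discount and a mismatch coefficient. Lemmas~\ref{lem:ratio} and~\ref{lem:hess} supply the exact counterparts that a necessary and sufficient condition requires.

\section{Problem Formulation}

For policies $\pi,\pi'$ and a vector $\rho\in(0,\infty)^S$, define
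\[
(\pi\oplus_\rho\pi')_s=\frac{\pi_s+\rho_s\pi'_s}{1+\rho_s},\qquad
I_s=\Big[\rho_s\min_a\frac{\pi'_s(a)}{\pi_s(a)},\ \rho_s\max_a\frac{\pi'_s(a)}{\pi_s(a)}\Big]\cap(0,\infty).
\]
Ratios $0/0$ are omitted, and $x/0=\infty$ for $x>0$. Equivalently, $I_s$ consists of the positive values of $\rho_s\langle\pi'_s,f\rangle$ over vectors $f\ge0$ with $\langle\pi_s,f\rangle=1$. In particular, $\rho_s\in I_s$.

\begin{definition}
The vector $\rho$ is \emph{linked} for $(\pi,\pi')$ if $\bigcup_sI_s$ is an interval. In that case $\pi\oplus_\rho\pi'$ is a \emph{linked mixture} of $\pi$ and $\pi'$.
\end{definition}

Constant vectors are linked, and so are positive multiples of linked vectors. In any MDP and for any $\tau>0$,
\begin{equation}\label{eq:mix}
\frac{q^\pi+\tau q^{\pi'}}{1+\tau}\ \text{ is the occupancy measure of }\ \pi\oplus_\rho\pi',\quad\text{where }\rho=\tau\,\frac{d^{\pi'}}{d^\pi}.
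\end{equation}

\section{Equivalence of Global Optimality and Linked Closure}

\begin{lemma}\label{lem:ratio}
Fix two policies $\pi,\pi'$.
\begin{enumerate}
\item[(a)] In every MDP, $d^{\pi'}/d^\pi$ is linked.
\item[(b)] If $\rho$ is linked, there is a kernel for which, for every $\mu$, the ratio $d^{\pi'}/d^\pi$ tends to a positive multiple of $\rho$ as $\gamma\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\rho=d^{\pi'}/d^\pi$, and suppose it is not linked. Then there are $t>0$ and a nonempty proper subset $B\subset S$ such that $I_s$ lies strictly below $t$ for $s\in B$ and strictly above $t$ otherwise. For every strictly positive vector $f$ we obtain
\[
\langle q^{\pi'}(s,\cdot),f\rangle<t\,\langle q^\pi(s,\cdot),f\rangle\qquad(s\in B),
\]
and the opposite strict inequality for $s\notin B$. Passing from $\pi$ to $\pi'$ therefore multiplies the left side of \eqref{eq:cut} by less than $t$ and the right side by more than $t$. This is impossible.

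(b) Join two states when their intervals meet. This graph is connected, so it has a spanning tree. For each tree edge $\{s,s'\}$, pick $t\in I_s\cap I_{s'}$ and vectors $f_{ss'},f_{s's}\ge0$ such that
\[
\langle\pi_s,f_{ss'}\rangle=\langle\pi_{s'},f_{s's}\rangle=1,\qquad
\rho_s\langle\pi'_s,f_{ss'}\rangle=\rho_{s'}\langle\pi'_{s'},f_{s's}\rangle=t .
\]
For a small $\kappa>0$, set $P(s'|s,a)=\kappa f_{ss'}(a)$ along tree edges, and put the remaining probability on $s$. Both policies induce irreducible chains. Detailed balance holds for the uniform measure under $\pi$ and for the measure $\rho$ under $\pi'$. As $\gamma\to1$, the discounted distributions converge to the invariant ones.
\end{proof}

\begin{theorem}\label{thm:main}
For a nonempty compact set $\Pi$ of policies, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Pi$ is benign.
\item[(b)] In every MDP, the set $\mathcal Q=\{q^\pi:\pi\in\Pi\}$ is convex.
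\item[(c)] $\Pi$ contains every linked mixture of any two of its members.
\end{enumerate}
\end{theorem}

\begin{proof}
(b)$\Rightarrow$(a). Suppose $J(\pi')>J(\pi)$ with both policies in $\Pi$. The policy in \eqref{eq:mix} belongs to $\Pi$, is at distance $O(\tau)$ from $\pi$, and gains $\frac{\tau}{1+\tau}(J(\pi')-J(\pi))$. So $\pi$ is not critical.

(a)$\Rightarrow$(b). We use the classical nearest point argument. Suppose $y\in\operatorname{conv}(\mathcal Q)\setminus\mathcal Q$. Let $q^\pi$ be a point of $\mathcal Q$ nearest to $y$, and take the reward $r=y-q^\pi$. Then $\langle r,q-q^\pi\rangle\le\frac12\|q-q^\pi\|^2$ for all $q\in\mathcal Q$, so $\pi$ is critical. But $\langle r,y-q^\pi\rangle>0$, so some point of $\mathcal Q$ has a larger return.

(c)$\Rightarrow$(b). Combine \eqref{eq:mix} with Lemma~\ref{lem:ratio}(a).

(b)$\Rightarrow$(c). By \eqref{eq:mix} and Lemma~\ref{lem:ratio}(b), every linked mixture is a limit of members of $\Pi$, and $\Pi$ is closed.
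\end{proof}

The proof shows that a well-spread start distribution does not help. If (c) fails, a suboptimal critical point can be produced for any prescribed $\mu$ and every $\gamma$ close enough to one.

\section{Convergence Analysis}

In occupancy coordinates the Fisher metric is the Hessian of the negative conditional entropy \cite{njg,mm}. On a benign set the feasible occupancies are convex, so the standard mirror descent argument survives the projection.

\begin{theorem}\label{thm:rate}
In the setting of Section~\ref{sec:png}, let $\Pi$ be benign and let $\pi^*$ maximize $J$ over $\Pi$. Every PNAC flow satisfies
\[
J(\pi^*)-J(\pi_{\theta(t)})\le\frac1t\,\max_s\KL\big(\pi^*_s\,\|\,\pi_{\theta(0),s}\big).
\]
For every sufficiently small $\alpha>0$, depending on the MDP, the iteration \eqref{eq:pnac} satisfies $J(\pi_{\theta_j})\to J(\pi^*)$.
\end{theorem}

\begin{proof}
Write $\pi=\pi_{\theta(t)}$ and $D(t)=\sum_sd^{\pi^*}(s)\KL(\pi^*_s\|\pi_s)$. The curve \eqref{eq:mix} toward $\pi^*$ stays in $\Pi$. Its initial velocity is $h_s=(d^{\pi^*}(s)/d^\pi(s))(\pi^*_s-\pi_s)$. Let $v$ be the corresponding vector in the tangent cone of $\Theta$. Then
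\[
J(\pi^*)-J(\pi)=\langle\nabla J,v\rangle\le\langle G\dot\theta,v\rangle
=\sum_{s,a}d^\pi(s)\frac{\dot\pi_s(a)h_s(a)}{\pi_s(a)}=-\dot D .
\]
Both $\pm\dot\theta$ lie in the tangent cone almost everywhere, so $\dot J=\|\dot\theta\|_G^2\ge0$. Integration gives the rate.

For small $\alpha$, smoothness and the optimality condition of the projection give $J(\theta_{j+1})-J(\theta_j)\ge c\|\theta_{j+1}-\theta_j\|^2$ with $c>0$. The steps thus tend to zero. The update is continuous, so every limit point is fixed, and hence optimal.
\end{proof}

\section{Comparison with Rectangular Sets}

Rectangular sets contain all mixtures $\pi\oplus_\rho\pi'$, so they are benign. Call $\hat\pi$ a \emph{splice} of $\Pi$ if at each state it agrees with some member of $\Pi$. By averaging, any convex $\Pi$ contains a policy that is at least $\hat\pi/n$ entrywise. For benign sets the dependence on $n$ disappears.

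\begin{theorem}\label{thm:structure}
Let $\Pi$ be benign.
\begin{enumerate}
\item[(a)] $\Pi$ is convex, and its affine hull is defined by equations that each involve one state. If $\Pi$ is a polytope, it is rectangular.
\item[(b)] If $\Pi$ leaves the policy at some state entirely unconstrained, it is rectangular.
\item[(c)] For every splice $\hat\pi$ there is $\pi\in\Pi$ with $\pi\ge\frac12\hat\pi$ entrywise. No larger constant holds for all benign sets.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Constant vectors $\rho$ give convexity. Let $\pi,\pi'$ both maximize a linear function $\sum_s\langle\nu_s,\pi_s\rangle$ over $\Pi$, and take $\rho\equiv1$. If $\pi_s\ne\pi'_s$, then $1$ is interior to $I_s$. So $\rho$ stays linked when $\rho_s$ is moved slightly in either direction. Since the midpoint is a maximizer, $\langle\nu_s,\pi'_s-\pi_s\rangle=0$. Thus each summand is constant on the set of maximizers.

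Applying this to linear functions constant on $\Pi$ gives the claim about the affine hull. For a function exposing a facet of a polytope, some summand is nonconstant on $\Pi$ and constant on the facet. That summand defines the facet, so every constraint involves one state.

(b) Give $\pi$ and $\pi'$ different deterministic actions at the free state. Its interval is then $(0,\infty)$, so every $\rho$ is linked. Letting entries of $\rho$ tend to $0$ or $\infty$ shows that $\Pi$ is closed under splicing.

(c) Put $f_s(\pi)=\min\{\pi_s(a)/\hat\pi_s(a):\hat\pi_s(a)>0\}$. Let $\pi$ minimize $\sum_s1/f_s$ over $\Pi$. The minimum is finite by averaging. Number the states so that $f_1=f_1(\pi)$ is smallest, and choose $\pi'\in\Pi$ with $\pi'_1=\hat\pi_1$. Let $m_s=\min_a\pi'_s(a)/\pi_s(a)\in[0,1]$, and set
\[
\rho_1=\rho_2=1,\qquad \rho_{s+1}=\rho_sm_s\quad(s\ge2).
\]
Consecutive intervals meet, so $\pi^\tau=\pi\oplus_{\tau\rho}\pi'$ lies in $\Pi$. (If some $m_s$ vanishes, use $\max(m_s,\eta)$ and let $\eta\to0$.) We have
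\[
f_1(\pi^\tau)\ge\frac{f_1+\tau}{1+\tau},\qquad
\frac1{f_s(\pi^\tau)}\le\frac{1+\tau\rho_s(1-m_s)}{f_s(\pi)}\quad(s\ge2).
\]
The sum $\sum_{s\ge2}\rho_s(1-m_s)$ telescopes to at most one. Minimality therefore gives
\[
0\le\frac{1+\tau}{f_1+\tau}-\frac1{f_1}+\frac{\tau}{f_1}=\tau\,\frac{2f_1-1}{f_1^2}+O(\tau^2),
\]
and so $f_1\ge\frac12$.

For sharpness take two states and two actions, with odds $o_s=\pi_s(1)/\pi_s(2)$, and let $\Pi=\{o_1+o_2\le\varepsilon\}$. A mixture has odds $(o_s+t_so'_s)/(1+t_s)$, where $t_s=\rho_s\pi'_s(2)/\pi_s(2)$. Unless the two odds move in opposite directions, they are dominated by those of $\pi$ or of $\pi'$. Suppose then that $o'_1>o_1$ and $o'_2<o_2$. Here $t_1=\min I_1$ and $t_2=\max I_2$, so linking forces $t_1\le t_2$. Lowering $t_2$ to $t_1$ increases the sum of the odds and turns it into an average of $o_1+o_2$ and $o'_1+o'_2$. Hence $\Pi$ is benign for every $\varepsilon$. For the splice with both odds equal to $\varepsilon$, the best constant is at most $(1+\varepsilon)/2$.
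\end{proof}

\section{Curvature of the Boundary}

Let $\pi_{\theta,s}(a)\propto e^{\theta_{sa}}$, with $\theta$ in $E=\{\theta\in\R^{S\times\cA}:\sum_a\theta_{sa}=0\text{ for all }s\}$. For $g,v\in E$ put
\[
c_s=\sum_ag_{sa}v_{sa},\qquad w_s=\max_av_{sa}-\min_av_{sa},\qquad
v^\circ_{sa}=v_{sa}-\tfrac12\big(\max_bv_{sb}+\min_bv_{sb}\big),
\]
and, summing first over unordered pairs of states,
\[
\Gamma(g,v)=\sum_{\{s,s'\}}|c_sw_{s'}-c_{s'}w_s|+\sum_{s,a}g_{sa}(v^\circ_{sa})^2 .
\]

\begin{lemma}\label{lem:hess}
Let $\theta,g,v\in E$ with $\langle g,v\rangle=0$. Given $(P,\gamma,\mu)$, all rewards with $\nabla J(\theta)=g$ yield the same value of $\nabla^2J(\theta)[v,v]$. The supremum of this value over $(P,\gamma,\mu)$ is $\Gamma(g,v)$.
\end{lemma}

The proof is in Section~\ref{app:hess}.

\begin{theorem}\label{thm:curv}
Let $\Theta=\{\theta\in E:\varphi(\theta)\le0\}$ be nonempty, compact and convex, where $\varphi$ is $C^2$ and $\nabla\varphi\ne0$ on $\{\varphi=0\}$. The corresponding set of softmax policies is benign if and only if
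\begin{equation}\label{eq:curv}
\nabla^2\varphi(\theta)[v,v]\ge\Gamma(\nabla\varphi(\theta),v)\qquad\text{whenever }\varphi(\theta)=0\text{ and }v\perp\nabla\varphi(\theta).
\end{equation}
\end{theorem}

\begin{proof}
Fix the dynamics. The map $\theta\mapsto q(\theta)$ is a diffeomorphism onto the relative interior of the occupancy polytope, and $\mathcal Q=\{\psi\le0\}$ for $\psi=\varphi\circ q^{-1}$. A bounded connected domain with a $C^2$ defining function is convex exactly when the Hessian of that function is positive semidefinite on each boundary tangent space \cite[Section~2.1]{hormander}.

At a boundary point, take the reward $r=\nabla\psi(q(\theta))$. The chain rule gives $\nabla J(\theta)=\nabla\varphi(\theta)$ and
\[
\nabla^2\psi[Dq\,v,Dq\,v]=\nabla^2\varphi[v,v]-\nabla^2J[v,v].
\]
By Lemma~\ref{lem:hess}, $\mathcal Q$ is convex for all dynamics exactly when \eqref{eq:curv} holds. Now apply Theorem~\ref{thm:main}.
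\end{proof}

The necessity of \eqref{eq:curv} is local, so it also holds inside each facet of a full-dimensional parameter polytope. Suppose the normal of a facet is nonzero at two states. Choose $v$ supported on these states, two-valued on each, with $c_s=-c_{s'}\ne0$. Then $\Gamma>0$, while the facet is flat. Thus a single linear constraint on softmax parameters that defines such a facet creates a suboptimal fixed point in some MDP.

\section{Case Study: Balls of Log-Odds}

\begin{corollary}\label{cor:ball}
Let there be two actions, and let $z\in\R^n$ be the vector of log-odds. There is a radius $R_n$, independent of the center $z_0$, such that $\{\|z-z_0\|_2\le R\}$ is benign exactly when $R\le R_n$. With $\uppi=3.14\ldots$,
\[
R_n\ge\frac{\uppi}{2\sqrt n}\quad\text{for all }n,\qquad \lim_{n\to\infty}\sqrt n\,R_n=\frac{\uppi}2 .
\]
\end{corollary}

\begin{proof}
Take $\varphi=\frac12(\|z-z_0\|^2-R^2)$. With two actions the second sum in $\Gamma$ vanishes. For a direction $\dot z$ we have $w_s=|\dot z_s|$ and $c_s=a_sw_s$, where $a_s=\pm(z-z_0)_s$. Theorem~\ref{thm:curv} gives the first claim, with
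\[
\frac1{R_n}=\max\Big\{\sum_{\{s,s'\}}w_sw_{s'}|a_s-a_{s'}|:\ \|a\|=\|w\|=1,\ w\ge0,\ a\perp w\Big\}.
\]
Let $W=\sum_sw_s$. Cut $[-1,1]$ into cells of lengths $2w_s/W$, in increasing order of $a_s$, and let $u_s$ be their midpoints. The sum equals $W\sum_sa_sw_su_s$. It is at most $W\sqrt B$, where $B=\sum_sw_s^2u_s^2$. By concavity of $\sqrt{1-u^2}$ and Cauchy--Schwarz,
\[
\frac{\uppi W}4\le\sum_sw_s\sqrt{1-u_s^2}\le\sqrt{n(1-B)} .
\]
Hence $W\sqrt B\le\frac4\uppi\sqrt{nB(1-B)}\le2\sqrt n/\uppi$.

Conversely, fix $b>1$ and cut $[-1,1]$ into $n$ cells of equal mass for the measure $\sqrt{b-u^2}\,du$, whose total mass we call $Z$. Let $w_s$ be the lengths, $u_s$ the midpoints, and $a_s=w_su_s$. By symmetry $a\perp w$. The sum over pairs is at least $2\sum_sa_sw_su_s=2\|a\|^2$, so $1/R_n\ge2\|a\|/\|w\|^2$. As $n\to\infty$,
\[
n\|w\|^2\to Z\int_{-1}^1\frac{du}{\sqrt{b-u^2}},\qquad n\|a\|^2\to Z\int_{-1}^1\frac{u^2\,du}{\sqrt{b-u^2}} .
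\]
As $b\to1$ these limits tend to $\uppi^2/2$ and $\uppi^2/4$, which proves the asymptotic formula.
\end{proof}

\section{Summary}

A safe set can couple all the states and still be benign, even as $\gamma\to1$. Such a set cannot be a polytope, and the admissible balls shrink as the number of states grows. The next chapter obtains guarantees independent of the number of states by adapting the set to the MDP.

\chapter{Safe Policy Search around a Trusted Policy}

We now study the region in which the average divergence from a trusted policy is small, together with its penalized form. The weight of the penalty has a sharp computational threshold.

\section{Problem Formulation}

In this chapter an MDP is episodic and acyclic. It has one start state and one terminal state, action sets may depend on the state, and all states are reachable. There are $N\ge2$ state-action pairs. Every feasible trajectory has at most $H$ actions and total reward $R\in[0,1]$. A pair $(s,a)$ is a \emph{chance move} if its next state is random. Let $k$ bound the number of chance moves on any trajectory. Deterministic dynamics have $k=0$, and $k=H-1$ is always a valid bound.

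Here $d^\pi(s)$ and $q^\pi(s,a)$ are visit probabilities and $J(\pi)=\E_\pi R$. The identity \eqref{eq:pd} still holds. We optimize over all strictly positive Markov policies. Fix one of them, the trusted policy $\pi^0$, with visit probabilities $d^0,q^0$, and set
\[
K(\pi)=\sum_sd^0(s)\,\KL(\pi^0_s\|\pi_s),\qquad F(\pi)=J(\pi)-\lambda K(\pi)\quad(\lambda>0).
\]
By the chain rule, $K$ is the divergence between the two trajectory laws. The gradient of $F$ in the softmax parameters is
\begin{equation}\label{eq:g}
g(s,a)=q^\pi(s,a)A^\pi(s,a)+\lambda\big(q^0(s,a)-d^0(s)\pi_s(a)\big),
\end{equation}
and $\pi$ is \emph{critical for $F$} if $g=0$.

\section{Theoretical Analysis}

\begin{theorem}\label{thm:kl}
For the episodic problems just described, the following hold.
\begin{enumerate}
\item[(a)] If $\lambda\ge k+1$, every critical point of $F$ is a global maximum. Given the MDP, a policy within $\varepsilon$ of the maximum can be computed in time polynomial in the input size, $\lambda$ and $1/\varepsilon$.
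\item[(b)] For every $\lambda>0$, every critical point satisfies $\max F-F(\pi)\le300\,H\,2^{-\lambda}$.
\item[(c)] For every fixed integer $k\ge0$ and rational $\lambda\in(0,k+1)$, there is a constant $c$ such that estimating $\max F$ within $N^{-c}$ is NP-hard. The horizon is part of the input.
\end{enumerate}
\end{theorem}

The main tool is an identity. Fix $\pi$, write $A=A^\pi$, and let $M=\sum_tA(s_t,a_t)$ be the advantage accumulated along a trajectory. Put $\chi(x)=e^x-1-x\ge0$. Let $1_s$ and $1_{sa}$ indicate visits to $s$ and to $(s,a)$.

\begin{lemma}\label{lem:id}
Let $\zeta(s,a)=\lambda q^0(s,a)-\E_\pi[(\lambda-M)1_{sa}]$. Then $\|\zeta\|_1\le H\|g\|_1$. For any policy $\pi'$, put $y=\log(\pi'/\pi)$ and $Y=\sum_ty(s_t,a_t)$. Then
\begin{equation}\label{eq:id}
F(\pi')-F(\pi)=\langle\zeta,y\rangle-\E_\pi\big[(\lambda-M)\chi(Y)\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $M_{<s}$ be the advantage accumulated before reaching $s$, and put $b(s)=\E_\pi[(\lambda-M_{<s})1_s]$. Future advantages have conditional mean zero, so
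\[
\E_\pi[(\lambda-M)1_{sa}]=b(s)\pi_s(a)-q^\pi(s,a)A(s,a).
\]
At the start state $b=\lambda$. At any other state $b(s)=\sum_{s',a'}\E_\pi[(\lambda-M)1_{s'a'}]P(s|s',a')$. The pair $(\lambda d^0,\lambda q^0)$ obeys the same flow equations. Subtracting and using \eqref{eq:g}, we get
\[
\zeta(s,a)=g(s,a)+\pi_s(a)\sum_{s',a'}\zeta(s',a')P(s|s',a').
\]
The linear operator on the right does not increase the $\ell_1$ norm, and its $H$th power is zero. This gives the bound on $\zeta$.

The likelihood ratio of the trajectory laws is $e^Y$. By \eqref{eq:pd},
\[
F(\pi')-F(\pi)=\E_\pi[e^YM]+\lambda\langle q^0,y\rangle=\E_\pi[e^YM+(\lambda-M)Y]+\langle\zeta,y\rangle .
\]
Since $\E_\pi e^Y=1$ and $\E_\pi M=0$, this is \eqref{eq:id}.
\end{proof}

\begin{proof}[Proof of the first claim in Theorem~\ref{thm:kl}(a)]
Consider the conditional expectation of $R$ under $\pi$, updated after every action and after every transition. It is a martingale with values in $[0,1]$. Its increments at actions are the advantages, so $|A|\le1$. Its increments at transitions vanish except at chance moves, where they are at least $-1$. Hence $M\le R-J(\pi)+k\le k+1$. At a critical point $\zeta=0$, so for $\lambda\ge k+1$ the right side of \eqref{eq:id} is nonpositive.
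\end{proof}

The remaining claims are proved in Sections~\ref{app:time}--\ref{app:hard}. For the constrained problem we obtain a certificate involving only quantities at the point found. Let $\sigma^2=\sum_{s,a}q^\pi(s,a)A^\pi(s,a)^2$, the squared Fisher norm of the natural gradient of $J$.

\begin{corollary}
Let $\pi$ be critical for $J$ on the safe set $\{K\le\delta\}$, where $\delta>0$, and put $\Lambda=\sigma^2\sqrt{2/\delta}$. Then $\pi$ is within $300H2^{-\Lambda}$ of the best safe return. If $\Lambda\ge k+1$, it attains that return.
\end{corollary}

\begin{proof}
Slater's condition holds at $\pi^0$, so there is a multiplier $\lambda\ge0$ with $g=0$. If $\lambda=0$, then $A\equiv0$ and all policies have the same return. Otherwise $K(\pi)=\delta$, so $J(\pi')-J(\pi)\le F(\pi')-F(\pi)$ for every safe $\pi'$. Multiply \eqref{eq:g} by $A$ and sum. By \eqref{eq:pd} and Pinsker's inequality,
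\[
\sigma^2=\lambda\big(J(\pi)-J(\pi^0)\big)\le\lambda\sqrt{\delta/2}.
\]
Thus $\lambda\ge\Lambda$, and Theorem~\ref{thm:kl} applies.
\end{proof}

\section{Related Work}

The constraint $K\le\delta$ is the trust region of Schulman et al.\ \cite{trpo}, who maximize a first-order surrogate of the return over it. Our results concern the return itself. Penalties averaged over a fixed state distribution also appear in behavior-regularized learning \cite{brac}. They differ from the penalty $\sum_sd^\pi(s)\KL(\pi_s\|\pi^0_s)$, which is convex in the occupancy measure and tractable at every weight \cite{njg}.

Agarwal et al.\ \cite{aklm} use a weak, uniformly weighted log barrier and bound the loss in unpenalized return through a mismatch coefficient. We borrow their barrier in Section~\ref{app:time}, only to keep probabilities away from zero. The hardness results \cite{vlb,wkr} concern other coupled constraints and do not give a threshold in a penalty weight.

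\section{Summary}

For returns in $[0,1]$, the penalized problem changes from tractable to NP-hard at $\lambda=k+1$. At a critical point, a weight logarithmic in $H/\varepsilon$ already limits the error to $\varepsilon$, whatever the dynamics.

Three questions remain open. We have assumed exact gradients, and have not analyzed a sampled critic. The suboptimal fixed points supplied by Theorem~\ref{thm:main} may be saddles, and we do not know whether they can always be made attracting. Finally, the sharp threshold is proved for the penalty weight, while for the radius $\delta$ we give only a sufficient condition.

\chapter{Appendix: Technical Proofs}

\section{Proof of Lemma~\ref{lem:hess}}\label{app:hess}

\paragraph{The Hessian.}
By \eqref{eq:pd}, the softmax gradient is $g=q^\pi A^\pi$. Every $g\in E$ occurs: the reward $r=g/q^\pi$ has $V^\pi=0$ and $A^\pi=r$.

Let dots denote derivatives along $\theta+\tau v$ at $\tau=0$, and put $\xi_s=\dot d(s)/d(s)$. Then $\dot\pi=\pi x$, where $x_{sa}=v_{sa}-\langle\pi_s,v_s\rangle$, and $\ddot\pi_s(a)=\pi_s(a)(x_{sa}^2-\operatorname{Var}_{\pi_s}v_s)$. Differentiate \eqref{eq:pd} twice and use $\sum_ag_{sa}=0$:
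\[
\nabla^2J[v,v]=\sum_{s,a}g_{sa}(2\xi_sx_{sa}+x_{sa}^2)=\sum_{s,a}g_{sa}u_{sa}^2,\qquad u_{sa}=\xi_s+x_{sa}=\frac{\dot q(s,a)}{q(s,a)} .
\]
This depends on the reward only through $g$. Writing $u_{sa}=t_s+v^\circ_{sa}$ gives
\[
\nabla^2J[v,v]=2\sum_st_sc_s+\sum_{s,a}g_{sa}(v^\circ_{sa})^2 .
\]
It remains to maximize the first sum.

\paragraph{The upper bound.}
The values $u_{sa}$ at state $s$ span the interval $U_s=[t_s-w_s/2,\,t_s+w_s/2]$. Take logarithmic derivatives in \eqref{eq:cut}. For each nonempty proper $B$, some average of $u$ over $B\times\cA$ equals some average over $B^c\times\cA$. Therefore $U=\bigcup_sU_s$ is an interval.

We may assume $v\ne0$. Discard the states with $w_s=0$, which have $c_s=0$. This does not change $U$. Put $a_s=c_s/w_s$, $w(B)=\sum_{s\in B}w_s$, and $W=\sum_sw_s$. Let $\bar t_B$ be the $w$-weighted mean of $t_s$ over $B$. We claim that
\begin{equation}\label{eq:half}
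\bar t_B-\bar t_{B^c}\le W/2 .
\end{equation}
Consider the densities $p_1=w(B)^{-1}\sum_{s\in B}1_{U_s}$ and $p_2=w(B^c)^{-1}\sum_{s\notin B}1_{U_s}$, with distribution functions $F_1,F_2$. The left side of \eqref{eq:half} is $\int_U(F_2-F_1)$. At each point of $U$, either $w(B)p_1\ge1$ or $w(B^c)p_2\ge1$. Hence, on $U$,
\[
F_2-F_1\le w(B)\,p_1(1-F_1)+w(B^c)\,p_2F_2 .
\]
The right side integrates to $W/2$, which proves \eqref{eq:half}.

Since $\sum_sw_sa_s=\langle g,v\rangle=0$, we have
\[
W\sum_st_sc_s=\sum_{\{s,s'\}}w_sw_{s'}(a_s-a_{s'})(t_s-t_{s'})
=\int w(B_x)w(B_x^c)\big(\bar t_{B_x}-\bar t_{B_x^c}\big)\,dx,
\]
where $B_x=\{s:a_s>x\}$ and $x$ runs from $\min a$ to $\max a$. Applying \eqref{eq:half} yields
\[
2\sum_st_sc_s\le\sum_{\{s,s'\}}w_sw_{s'}|a_s-a_{s'}|=\sum_{\{s,s'\}}|c_sw_{s'}-c_{s'}w_s| .
\]
Equality holds when the intervals lie end to end in increasing order of $a_s$. This is the order given by Smith's ratio rule in scheduling \cite{smith}.

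\paragraph{Attainment in the limit.}
Arrange the states on a line in that order, inserting the discarded ones anywhere. At each state choose distinct actions $a^+$ and $a^-$ at which $v_s$ is largest and smallest. Let $a^+$ move right and $a^-$ move left. All other actions, and moves off the ends, stay in place.

The chain is irreducible under every softmax policy. At $\gamma=1$ its invariant occupancy satisfies $q(s,a^+)=q(s+1,a^-)$ for all $\theta$. Hence $\max U_s=\min U_{s+1}$, which is the equality case. By irreducibility, the invariant distribution under $\tilde P$ is smooth in $(\gamma,\theta)$ up to $\gamma=1$. The bound is therefore approached as $\gamma\to1$. \qed

\section{Running Time in Theorem~\ref{thm:kl}(a)}\label{app:time}

Let $0<\kappa\le1/N$ and $F_\kappa=F+\kappa\sum_{s,a}\log\pi_s(a)$. In softmax parameters,
\[
\nabla^2J[v,v]=\E_\pi\Big[R\Big(\big(\textstyle\sum_tx_t\big)^2-\sum_t\operatorname{Var}_{\pi_{s_t}}v_{s_t}\Big)\Big],
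\]
where $x_t=v_{s_ta_t}-\langle\pi_{s_t},v_{s_t}\rangle$. The two nonnegative terms in the inner bracket have the same mean, which is at most $\|v\|^2$. Thus $J$ is $1$-smooth. The same holds for $K$ and for the barrier term, so $F_\kappa$ is $(\lambda+2)$-smooth.

At the uniform policy, $F_\kappa$ is within $1+(\lambda H+1)\log N$ of its supremum. Gradient ascent therefore reaches a point with $\|\nabla F_\kappa\|_\infty\le\kappa/2$ in a number of steps polynomial in $N$, $\lambda$ and $1/\kappa$. Each gradient is computed by dynamic programming, and inverse-polynomial precision suffices.

The entries of $\nabla F_\kappa$ are $g(s,a)+\kappa(1-|\cA_s|\pi_s(a))$, and $g(s,a)\ge-(1+\lambda)\pi_s(a)$. At the point found, it follows that
\[
\pi_s(a)\ge\frac{\kappa}{2\lambda+4},\qquad \|g\|_1\le3\kappa N .
\]
Let $\pi^*$ maximize $F$, and put $\pi'=(1-\kappa)\pi^*+\kappa\pi$. Then $F(\pi')\ge F(\pi^*)-(1+2\lambda)H\kappa$ and $|y|\le\log((2\lambda+4)/\kappa)$. Since $M\le\lambda$, Lemma~\ref{lem:id} gives
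\[
F(\pi^*)-F(\pi)\le(1+2\lambda)H\kappa+3\kappa NH\log\frac{2\lambda+4}{\kappa}.
\]
An inverse-polynomial choice of $\kappa$ makes this at most $\varepsilon$. \qed

\section{Proof of Theorem~\ref{thm:kl}(b)}

Let $\pi$ be critical, and put $\ell(s)=\lambda d^0(s)/d^\pi(s)$. From $g=0$ and $\zeta=0$ we get
\begin{equation}\label{eq:ell}
\lambda q^0=q^\pi(\ell-A),\qquad \ell(s)\,d^\pi(s)=\E_\pi[(\lambda-M_{<s})1_s].
\end{equation}
Call $s$ \emph{bad} if $\ell(s)<4$, and let $\beta=\sum_{s\text{ bad}}d^\pi(s)$.

\paragraph{The loss is at most $3\beta$.}
Let $\pi'$ agree with a maximizer $\pi^*$ at the other states and with $\pi$ at the bad states. With $y,Y$ as in Lemma~\ref{lem:id}, put
\[
D=\sum q^\pi\chi(y)=\E_\pi\chi(Y)=-\E_\pi Y,\qquad T=\sum q^\pi A\,(e^y-1).
\]
Write $y_t=y(s_t,a_t)$. The policy gradient identity gives $T=\E_\pi[R\sum_t(e^{y_t}-1)]$. Since $0\le R\le1$ and $Y\le\sum_t(e^{y_t}-1)$,
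\[
J(\pi')-J(\pi)=\E_\pi[R\,\chi(Y)]+\E_\pi[RY]\le D+T .
\]
Wherever $y\ne0$ we have $\ell-A\ge3$. By \eqref{eq:ell},
\[
\lambda\langle q^0,y\rangle=\sum q^\pi(\ell-A)\big(e^y-1-\chi(y)\big)\le-T-3D .
\]
Hence $F(\pi')-F(\pi)\le-2D$.

Let $\mathcal B$ be the event that a bad state is visited. The trajectory laws of $\pi^*$ and $\pi'$ agree outside $\mathcal B$. The squared $\ell_2$ distance between the square roots of the laws of $\pi$ and $\pi'$ is at most their divergence $D$. Therefore
\[
J(\pi^*)-J(\pi')\le\Pr\nolimits_{\pi'}(\mathcal B)\le\big(\sqrt{\Pr\nolimits_\pi(\mathcal B)}+\sqrt D\big)^2\le2\beta+2D .
\]
Finally, $\pi^0/\pi=1-A/\ell\le1+1/\ell$, so
\[
\lambda K(\pi')-\lambda K(\pi^*)\le\sum_{s\text{ bad}}\lambda d^0(s)\KL(\pi^0_s\|\pi_s)
\le\sum_{s\text{ bad}}d^\pi(s)\,\ell(s)\log\Big(1+\frac1{\ell(s)}\Big)\le\beta .
\]
Adding the three bounds gives $F(\pi^*)-F(\pi)\le3\beta$.

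\paragraph{Bad states are rare.}
Let $M^*$ be the largest partial sum of advantages, including the empty sum. For a bad state, \eqref{eq:ell} gives $d^\pi(s)\le\E_\pi[(M_{<s}-\lambda+5)1_s]$. Thus $\beta\le H\,\E_\pi(M^*-\lambda+5)_+$.

We bound the tail of $M^*$ by the usual John--Nirenberg stopping argument. The advantages are among the increments of the martingale of $R$. After any stopping time, their remaining sum therefore has conditional variance at most $\frac14$. By Kolmogorov's inequality, a further rise of at least one has conditional probability at most $\frac14$. Each such rise, stopped when it first occurs, is less than two. So $M^*\ge2j-1$ requires $j$ successive rises, and $\Pr_\pi(M^*\ge x)\le2^{1-x}$ for all real $x$. Integrating,
\[
3\beta\le\frac{3H\,2^{6-\lambda}}{\log2}\le300\,H\,2^{-\lambda}.
\]
This proves the claim. \qed

\section{Proof of Theorem~\ref{thm:kl}(c)}\label{app:hard}

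There is an absolute constant $\alpha_0>0$ such that estimating the maximum cut of a graph with $m$ edges within $\alpha_0m$ is NP-hard \cite{py,almss}. We reduce from this problem.

\subsection*{Deterministic Dynamics}

Fix a rational $\lambda\in(0,1)$. Take a graph with vertices $1,\dots,n$, none of them isolated, and $m$ edges. Put $\epsilon=m^{-c}$ and $L=\log(1/\epsilon)$, where $c\ge4$ is an even constant. We take $m$ large in terms of $c$ and $\lambda$. Constants in $O(\cdot)$ depend only on $\lambda$.

\paragraph{Construction.}
The states are the start, hubs $h_1,\dots,h_n$, literals $(i,b)$ with $b\in\{0,1\}$, and the terminal state $h_{n+1}$. The actions are the following arcs.
\begin{center}
\begin{tabular}{lll}
\hline
Type & Arc & Cost\\
\hline
quit & start $\to$ terminal & $1$\\
main & start $\to h_1$,\quad $h_i\to(i,b)$,\quad $(i,b)\to h_{i+1}$ & $0$\\
entry & start $\to(i,b)$ & $1/3$\\
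exit & $(i,b)\to$ terminal & $1/3$\\
shortcut & $(i,b)\to(j,1-b)$ for each edge $i<j$ and each $b$ & $\sqrt\epsilon$\\
\hline
\end{tabular}
\end{center}
The return is one minus the total cost, which lies in $[0,1]$. Both $N$ and $H$ are $O(m)$.

The \emph{probe} of a shortcut $u\to v$ is the trajectory consisting of the entry to $u$, the shortcut, and the exit from $v$. Define $\lambda q^0$ as a weighted sum of trajectories. Each of the $2m$ probes has weight $\epsilon$. For each arc other than quit, one trajectory through it receives weight $\epsilon^2$. The remaining weight $\lambda_1=\lambda-O(m\epsilon)$ goes to quitting. Normalizing this flow at each state gives a strictly positive policy $\pi^0$ with visit probabilities $q^0$.

Up to a computable additive constant, $-F$ equals
\[
C(\pi)=\E_\pi[\text{cost}]+\sum_{s,a}\lambda q^0(s,a)\log\frac1{\pi_s(a)} .
\]
If $x$ is the probability of quitting, its contribution to $C$ is $x+\lambda_1\log(1/x)$. This is minimized at $x=\lambda_1$, and we call the minimum $C_0$. All other contributions are nonnegative. We claim that
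\begin{equation}\label{eq:gap}
\min C=C_0+\epsilon L\big(4m-\tfrac12\,\mathrm{maxcut}\big)+O\big(\epsilon m\log(mL)\big).
\end{equation}

A cut designates one \emph{heavy} literal per vertex, and the other is \emph{light}. Give a probe the exponent $\frac52$, $2$ or $1$ according as two, one or none of its literals are heavy. The exponents of the two probes of an edge sum to $\frac72$ if the edge is cut, and to $4$ otherwise.

\paragraph{Upper bound.}
Take a maximum cut. Quit with probability $\lambda_1$. Give probability $\epsilon$ to each entry, each arc from a hub to a light literal, each exit from a heavy literal, and each shortcut from a heavy to a light literal. Give probability $\sqrt\epsilon$ to each shortcut between heavy literals. Act uniformly at light literals. At every other state, put the remaining probability on the remaining main arc.

The probability of ever taking one of the actions assigned probability $\epsilon$ is at most $N\epsilon$. Shortcuts between heavy literals cost at most $m\epsilon$ in expectation. So the expected cost apart from quitting is $O(m\epsilon)$. The negative log-probability of each probe is its exponent times $L$, plus $O(\log m)$. All action probabilities are at least $\epsilon$, so the trajectories of weight $\epsilon^2$ contribute at most $NHL\epsilon^2=O(\epsilon)$. This proves the upper bound in \eqref{eq:gap}.

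\paragraph{Lower bound.}
By the upper bound, an optimal policy has $C\le C_0+B\epsilon$ with $B=O(mL)$. The quitting term is strongly convex, so $x=\lambda+o(1)$. The total flow on entries and exits is at most $3B\epsilon$, and the total flow on shortcuts is at most $B\sqrt\epsilon$. With probability at least $(1-\lambda)/2$, the trajectory therefore uses only main arcs. Each vertex thus has a literal with visit probability at least $(1-\lambda)/4$. Designate one such literal as heavy.

The probe of $u\to v$ has probability
\[
q^\pi(\text{entry})\cdot\frac{q^\pi(\text{shortcut})}{d^\pi(u)}\cdot\frac{q^\pi(\text{exit})}{d^\pi(v)} .
\]
If both literals are heavy, this is $O(B^3\epsilon^{5/2})$. If exactly one is heavy, it is $O(B^2\epsilon^2)$, because the shortcut's flow is at most the visit probability of the light literal. In every case it is at most $3B\epsilon$. So each probe has negative log-probability at least its exponent times $L$, minus $O(\log B)$. Summing over the probes proves \eqref{eq:gap}.

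The error in \eqref{eq:gap} is $O(1/c)$ times $\epsilon Lm$. For a large enough constant $c$, an estimate of $\max F$ within $\epsilon$ therefore determines the maximum cut within $\alpha_0m$. Since $N\ge m$, this proves the case $k=0$.

\subsection*{Adding One Chance Move}

Let $k\ge1$ and $0<\lambda<k+1$. Choose a rational $\lambda'$ with
\[
\max(0,\lambda-1)<\lambda'<\min(\lambda,k).
\]
By induction, the problem with parameters $(k-1,\lambda')$ is hard. Take an instance of it, with objective $F'=J'-\lambda'K'$. Put $x_0=1-\lambda+\lambda'$ and $p=x_0\lambda'/\lambda$. Both lie in $(0,1)$.

Add a new start state with two actions of zero reward. The first ends the episode. The second is a chance move, which the trusted policy takes with probability $p$. With probability $\eta$ it leads to the old start state. Otherwise it leads to a state whose only action pays one and ends the episode. Returns remain in $[0,1]$.

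If the learner takes the chance move with probability $x$, then
\[
F=f(x)+\eta\big[x(J'-1)-\lambda pK'\big],\qquad
f(x)=x-\lambda\Big[p\log\frac px+(1-p)\log\frac{1-p}{1-x}\Big].
\]
The choice of $p$ gives $f'(x_0)=0$, and $f''\le-\lambda$. The maximum of $x(J'-1)-\lambda pK'$ over the old policy is $1$-Lipschitz in $x$. At $x_0$ it equals $x_0(\max F'-1)$. Hence
\[
0\le\max F-f(x_0)-\eta x_0(\max F'-1)\le\frac{\eta^2}{2\lambda}.
\]
An estimate of $\max F$ within $\eta^2$ thus gives an estimate of $\max F'$ within $O(\eta)$. Taking $\eta$ to be a sufficiently small inverse polynomial completes the induction. \qed

\end{document}
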